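\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\spec}{spec}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\V}{{\cal V}}
\allowdisplaybreaks

\title{Memory--Sample Tradeoffs in Data-Driven Control with Noiseless Gaussian Exploration Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic linear system can be controlled from data by accumulating two data matrices of quadratic size. We ask whether this much memory is necessary. We consider single-input plants of large order $n$, with bounded system matrices and polynomially bounded optimal cost. The learner observes exact transitions from independent standard Gaussian state-input pairs. With the data matrices, $n+1$ samples and $O(n^2\log n)$ bits yield a stabilizing gain. We prove that every learner that stabilizes these plants with probability $2/3$ from $T$ samples, $n\le T\le n^2$, needs $\Omega(n^2\log n\,(n/T)^{1+\delta})$ bits. Here $\delta>0$ is arbitrarily small, and the degree of the cost bound depends on $\delta$. Thus, at linear sample size, the data matrices have optimal size up to a constant factor, and memory comparable to the size of the gain forces $n^{2-\delta}$ samples. On our family of hard plants, the tradeoff is tight up to $\delta$ and logarithms. A bound of the same form holds for evaluating a given gain to inverse-polynomial accuracy from a trajectory driven by $\Theta(n)$ Gaussian inputs.
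\end{abstract}

\section{Introduction}
Data-driven design replaces the model of a linear time-invariant (LTI) system by measured trajectories~\cite{depersis,waarde}. Lee and Kim~\cite{lee} compress the trajectories of a deterministic plant into two running sums, $S$ and $H$. Once $S$ is positive definite, they solve stabilization and linear quadratic regulation (LQR) by linear matrix inequalities or dynamic programming, with no further data. They present this data structure as efficient in both memory and samples.

However, $(S,H)$ has order $n^2$ entries, while a single-input gain has only $n$. Exact data might seem to make the rest dispensable. For example, randomized Kaczmarz iteration~\cite{strohmer} learns $n$ numbers to inverse-polynomial accuracy from $O(n\log n)$ exact Gaussian measurements, and it stores only its current estimate. We show that stabilization behaves differently: in the worst case, a polynomial saving in memory costs a polynomial factor in samples.

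{\bf Related works}: Two lines of work are relevant. The first compares model-based and model-free control. Tu and Recht~\cite{tu} separate particular algorithms of the two kinds on noisy LQR problems. Policy gradient methods can optimize~\cite{fazel} and stabilize~\cite{perdomo} without storing a model, using experiments of their own choice. Memory-efficient prediction of linear systems is studied in~\cite{ranmilo}. Defining model-free learning by a memory bound goes back to~\cite{strehl}.

The second line concerns lower bounds for learning with bounded memory. Raz~\cite{raz} proved an exponential gap for parities; see~\cite{highdim} for recent statistical extensions. Arguments based on information contraction or Fisher information~\cite{steinhardt,barnes} rely on observation noise. For exact real data, Dagan, Kur and Shamir~\cite{dagan} proved quadratic space bounds for linear problems on a given stream. These bounds do not cover a learner that may draw many more samples. Sharan, Sidford and Valiant~\cite{ssv} showed that essentially noiseless Gaussian regression in dimension $d$, to accuracy $\epsilon$ and with subquadratic memory, needs $\Omega(d\log\log(1/\epsilon))$ samples. This was recently improved to $\Omega(d\log(1/\epsilon))$~\cite{oa1,oa2}. These results are the closest to ours. At inverse-polynomial accuracy they give a logarithmic gap, which Kaczmarz iteration attains. Polynomial gaps are known for nonsmooth convex optimization~\cite{marsden}, where the oracle is nonlinear.

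{\bf Contribution}: The main result, Theorem~\ref{thm:stab}, concerns single-input plants with polynomially bounded optimal cost and exact data from Gaussian exploring starts. For large $n$ and $n\le T\le n^2$, stabilization from $T$ samples with $s$ bits requires
\[
s\,(T/n)^{1+\delta}\ \ge\ c_\delta\, n^2\log n .
\]
No restriction is placed on computation. The data matrices match this bound at $T=n+1$ (Proposition~\ref{prop:full}). On the hard family, a Kaczmarz scheme nearly matches it for smaller memory (Proposition~\ref{prop:kacz}). To our knowledge, this is the first polynomial memory--sample gap for exact Gaussian linear measurements at polynomial precision. Theorem~\ref{thm:eval} treats performance evaluation along trajectories of multi-input plants.

The main tool is Theorem~\ref{thm:fourier}. It states that the likelihood of any history of memory states has very small Fourier coefficients at large full-rank matrix frequencies.

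The lower bounds concern passively received Gaussian data, and do not cover learners that design their own experiments. The degree of the polynomial cost bound is $O(1/\delta)$ and has not been optimized.

{\bf Notation}: $|\cdot|$: Euclidean norm; $|\cdot|_\infty$: maximum norm; $\|\cdot\|$, $\|\cdot\|_F$: spectral and Frobenius norms; $\|\cdot\|_2$: $L^2$ norm; $\sigma_p$: $p$th largest singular value; $\langle M,U\rangle={\bf Tr}(MU^T)$; $e_i$: $i$th standard basis vector; ${\rm i}$: imaginary unit. A Gaussian matrix has independent ${\cal N}(0,1)$ entries.

\section{Problem formulations and preliminaries}
The plant is
\begin{equation}
x(k+1)=Ax(k)+Bu(k),\label{eq:sys}
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and $(A,B)$ unknown. As in~\cite{lee}, the cost of a gain $F$ is summed over the initial states $e_1,\ldots,e_n$. We use identity weights, so that $J(F)={\bf Tr}(X_F)$, where
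\[
X_F=\sum_{k\ge0}\big((A+BF)^k\big)^T(I+F^TF)(A+BF)^k .
\]

\begin{definition}[Plant class]
For $\kappa\ge1$, ${\cal P}(n,\kappa)$ is the set of plants with $m=1$, $\|A\|\le2$, $\|B\|\le2$ and $\min_FJ(F)\le n^\kappa$.
\end{definition}

\begin{definition}[Learner]
An $s$-bit learner has a memory state in $\{0,1\}^s$, initially zero, and a random seed independent of the data. It reads $T$ samples $(x,u,x^+)$, one at a time and exactly. The next memory state is an arbitrary Borel function of the current state, the sample, its index and the seed. The output is a Borel function of the last state and the seed.
\end{definition}

Except in Section~\ref{sec:eval}, the data are generated as follows.

\begin{assumption}[Gaussian exploring starts]\label{ass}
The pairs $(x,u)$ are independent ${\cal N}(0,I)$ vectors, and $x^+=Ax+Bu$.
\end{assumption}

\begin{problem}[Stabilization]\label{prob}
For every plant in ${\cal P}(n,\kappa)$, output with probability at least $2/3$ a gain $F$ such that $A+BF$ is Schur.
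\end{problem}

A learner can use its seed to add noise to the samples. Our lower bounds therefore remain valid under independent measurement noise of any known law.

We record three lemmas for later use.

\begin{lemma}\label{lem:robust}
Let $\|B\|\le2$, $J(F)\le n^\kappa$ and $n^\kappa>10$. If $A',B',F'$ are within $n^{-3\kappa}$ of $A,B,F$ in spectral norm, then $A'+B'F'$ is Schur.
\end{lemma}
\begin{proof}
We have $I+F^TF\preceq X_F\preceq n^\kappa I$. In the norm defined by $X_F$, the matrix $A+BF$ has norm at most $1-n^{-\kappa}/2$. In the same norm, the perturbation is at most $n^{\kappa/2}n^{-3\kappa}(4+n^{\kappa/2})\le5n^{-2\kappa}<n^{-\kappa}/2$.
\end{proof}

Throughout, $b=\lfloor d/2\rfloor$, $G$ is a $d\times b$ Gaussian matrix, and $P_G$ is the orthogonal projector onto $({\rm range}\,G)^\perp$.

\begin{lemma}\label{lem:gauss}
1) If $M\in\R^{a\times d}$ has rank $a\ge1$ and $\rho>0$, then
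\[
\Prob\big[\|MP_G\|_F\le\rho\big]\le\left(\frac{(4\rho d)^a}{\det(MM^T)^{1/2}}\right)^{d-b}.
\]
2) For $k\le n+1$, a $k\times k$ Gaussian matrix has $\sigma_k\ge n^{-2}$ with probability $1-O(n^{-1/2})$.
\end{lemma}
\begin{proof}
1) Realize $P_G$ as the projector onto the range of a $d\times(d-b)$ Gaussian matrix $\Gamma$. By rotational invariance, the event $\|\Gamma\|_F\le2d$ is independent of this range. Its probability is at least $3/4$. Together with $\|MP_G\|_F\le\rho$, it places $M\Gamma$ in a cube of side $4\rho d$. The density of $M\Gamma$ is at most $((2\pi)^a\det(MM^T))^{-(d-b)/2}$, and the claim follows.

2) The value $\sigma_k$ is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Each of these distances is distributed as $|{\cal N}(0,1)|$. Apply a union bound.
\end{proof}

For a function $f$ on $\R^{p\times d}$, let $\spec f$ be the support of its distributional Fourier transform. A \emph{multiplier} is the transform $\hat\nu(M)=\int e^{-{\rm i}\langle M,U\rangle}d\nu(U)$ of a finite complex measure $\nu$. Its \emph{norm} is the total variation of $\nu$, and this norm is submultiplicative. Put $\Delta(y)=\max\{0,1-|y|\}$. The next facts are standard~\cite{hormander,katznelson}; the last one expresses the positivity of the Fej\'er kernel.

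\begin{lemma}\label{lem:fourier}
Let $f$ be bounded and measurable.
\begin{enumerate}
\item $\spec(\nu*f)\subset\spec f\cap{\rm supp}\,\hat\nu$. In particular, $\nu*f=f$ if $\hat\nu=1$ near $\spec f$.
\item If $\Phi\in L^2$ has compact spectrum, then $\spec(f\Phi)\subset\spec f+\spec\Phi$.
\item If $f$ is invariant under translations by a subspace, then $\spec f$ is orthogonal to that subspace.
\item For a real affine function $a$, $\Delta(a(M))$ is a multiplier of norm at most one.
\end{enumerate}
\end{lemma}

\section{Data collection with quadratic memory}
Write $v=(x,u)$. Up to normalization, the data matrices of~\cite{lee} are $S=\sum vv^T$ and $H=\sum v(x^+)^T$, and they satisfy $H=S[A\ \ B]^T$. They provide the benchmark for our lower bound.

\begin{proposition}\label{prop:full}
Fix $\kappa\ge1$. Under Assumption~\ref{ass} and for large $n$, Problem~\ref{prob} is solved with $T=n+1$ and $s=O(n^2\log n)$.
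\end{proposition}
\begin{proof}
Accumulate $S$ and $H$, rounding the entries to multiples of $n^{-\kappa'}$ and clipping them at $\pm n^5$. With probability $1-o(1)$, all entries of the vectors $v$ are at most $n$ in modulus, so that no clipping occurs. By Lemma~\ref{lem:gauss}, the exact sum satisfies $S\succeq n^{-4}I$ with probability $1-o(1)$. For a large constant $\kappa'$, the computed matrix $H^TS^{-1}$ is then within $n^{-3\kappa}/2$ of $[A\ \ B]$. Output the optimal gain of any plant in ${\cal P}(n,\kappa)$ within that distance of the computed matrix. By Lemma~\ref{lem:robust}, this gain stabilizes the true plant.
\end{proof}

\section{Data collection with bounded memory}
Suppose that a learner sees pairs $(g,Ug)$, where $U\in\R^{p\times d}$ is unknown and $g$ is Gaussian. Over a block of $b$ samples, the probability of passing from one memory state to another is a function of $U$ of the following kind.

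\begin{definition}[Block function]
A block function of size $\mu$ is a function $f(U)=\E\,\varphi(G,UG)$, where $\varphi$ is a complex Borel function with $|\varphi|\le\mu$.
\end{definition}

If $\hat\nu$ has norm $\mu'$, then $\nu*f$ is a block function of size $\mu\mu'$. To see this, replace $\varphi(G,Y)$ by $\int\varphi(G,Y-U'G)\,d\nu(U')$.

The probability of a history of memory states is a product of block functions. We will bound the correlation of such a product with one oscillating function and then sum over histories. This is the discrepancy method of communication complexity~\cite{kn}. The basic estimate uses the Cauchy--Schwarz argument behind $L^2$ averaging lemmas~\cite{glps}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $g$ be a block function of size $\mu$, and let $\Pi$ be an orthogonal projector on $\R^p$. Let $\Phi\in L^2$ have compact spectrum contained in $\{\|\Pi M\|_F\le\rho\}$. Then
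\[
\|g\Phi\|_2^2\le\mu^2\|\Phi\|_2^2\sup_{M\in\spec(g\Phi)}\Prob\big[\|\Pi MP_G\|_F\le\rho\big].
\]
\end{lemma}
\begin{proof}
Write $g=\E\varphi_G$ with $\varphi_G(U)=\varphi(G,UG)$. By Lemma~\ref{lem:fourier}, $\spec\varphi_G\subset\{MP_G=0\}$. Hence $\spec(\varphi_G\Phi)$ lies in ${\cal S}_G=\{\|\Pi MP_G\|_F\le\rho\}$. Let $\Psi=g\Phi$, with unitary Fourier transform $\hat\Psi$. Then
\begin{align*}
\|\Psi\|_2^2&=\E\int\varphi_G\Phi\bar\Psi\le\mu\|\Phi\|_2\,\E\|1_{{\cal S}_G}\hat\Psi\|_2\\
&\le\mu\|\Phi\|_2\Big(\int\Prob[M\in{\cal S}_G]\,|\hat\Psi(M)|^2dM\Big)^{1/2},
\end{align*}
which gives the claim.
\end{proof}

Lemma~\ref{lem:avg} gains a small factor when $g$ oscillates in row directions in which $\Phi$ varies much more slowly. We now split block functions into pieces for which this happens. For the rest of this section, fix integers $L\ge2$, $1\le t\le d^2$ and $p$ such that
\begin{equation}
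4\le p\le\frac{d}{16L(L+1)(L+3)\gamma},\quad\gamma:=(2t)^{\frac1{L-1}}.\label{eq:par}
\end{equation}
Put $K=d^{14}$ and $r_j=K^{L+1-j}$ for $0\le j\le L$.

Let $\V\subset\R^p$ be a subspace, and let $r$ be one of the $r_j$. Identify $\V^\perp$ with $\R^q$ by a fixed orthonormal basis. For a frequency $M\in\R^{p\times d}$, let $y_i\in\V^\perp$ be the projection of its $i$th column, which we call a \emph{residual}. The de la Vall\'ee Poussin function
\[
\lambda(y)=\frac{d^2\Delta(y/(d^2r))-\Delta(y/r)}{d^2-1}
\]
equals $1$ for $|y|\le r$ and $0$ for $|y|\ge d^2r$. Extend $\lambda$ and $\Delta$ to vectors by taking products over the coordinates. The integer translates of $\Delta$ sum to one, so
\begin{equation}
1=\prod_{i=1}^d\lambda(y_i)+\sum_{i,\xi}\Delta(y_i-\xi)\big(1-\lambda(y_i)\big)\prod_{i'<i}\lambda(y_{i'}).\label{eq:split}
\end{equation}
The sum is over $1\le i\le d$ and $\xi\in{\mathbb Z}^q$ with $|\xi|_\infty\ge r$, since the other lattice points contribute zero. If $\V=\R^p$, the sum is empty.

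We call the first term \emph{clear}. On its support, $|y_i|_\infty\le d^2r$ for all $i$. We call the term $(i,\xi)$ a \emph{pivot}, and regard $\xi$ as a vector in $\V^\perp$. On its support, $|y_i|\ge r$ and $|y_i-\xi|\le\sqrt p$.

A product of at most $pd\le d^2/4$ scalar factors $\lambda$ has norm at most $((d^2+1)/(d^2-1))^{d^2/4}\le2$. Hence every term of~\eqref{eq:split} is a multiplier of norm at most $4$.

Algorithm~\ref{alg} applies~\eqref{eq:split} repeatedly, in the manner of Gram--Schmidt with column pivoting. It is a device of the proof and is not run by the learner.

\begin{algorithm}[h]
\caption{Frequency splitting from a subspace $\V$}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,1,\ldots,L$}
\Repeat
\State Branch over the terms of~\eqref{eq:split} for $(\V,r_j)$
\State If the term is a pivot $(i,\xi)$, set $\V\leftarrow\V+\R\xi$
\Until{the term is clear}
\State $a_j\leftarrow$ number of pivots so far in this call
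\If{$j\ge1$ and $a_j\le\gamma a_{j-1}+p/(2t)$}
\State Return the product of the terms, $\V$, and $j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each pivot raises $\dim\V$ by one. Every branch returns, because otherwise $a_L>\gamma^{L-1}p/(2t)=p$. We call the returned index $j$ the \emph{class} of the branch. Its first $a_{j-1}$ pivots are \emph{early}, and the others are \emph{late}. The returned multipliers sum to one, and only finitely many of them are nonzero on a given compact set.

\begin{lemma}[Pieces]\label{lem:piece}
Consider a branch of class $j$, and let $M$ lie in the support of its multiplier.
\begin{enumerate}
\item If $\Pi$ projects onto the orthogonal complement of the returned subspace, then $\|\Pi M\|_F\le d^3r_j$.
\item Early pivots satisfy $|\xi|\ge r_{j-1}\ge K^2$. Late pivots satisfy $|\xi|\le K^{L+2}$.
\item Let $\xi_1,\ldots,\xi_a$, $a\ge1$, be the early pivots, and let $E$ have rows $\xi_k^T/|\xi_k|$. There is $\tilde M\in\R^{a\times d}$ with $\|EM-\tilde M\|_F\le p$ and $\det(\tilde M\tilde M^T)^{1/2}\ge\prod_k|\xi_k|$.
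\end{enumerate}
\end{lemma}
\begin{proof}
Part 1) follows from the last clear term, and the bound on early pivots holds by construction. After the clear term at threshold $r_{j-1}$, all residuals have length at most $\sqrt p\,d^2r_0$. Enlarging $\V$ does not increase these lengths. A late pivot therefore has $|\xi|\le\sqrt p(d^2r_0+1)\le K^{L+2}$.

For 3), let $i_k$ be the column of the $k$th pivot. After that pivot, the residual of column $i_k$ has length at most $\sqrt p<K$. Hence the indices $i_k$ are distinct. The pivots are mutually orthogonal. If $y$ is the residual of column $i_k$ at the $k$th pivot, then for $l\ge k$,
\[
(EM)_{l,i_k}=\frac{\xi_l^Ty}{|\xi_l|}=\frac{\xi_l^T\xi_k}{|\xi_l|}+\frac{\xi_l^T(y-\xi_k)}{|\xi_l|}.
\]
Obtain $\tilde M$ from $EM$ by deleting the last summand in these entries. This changes at most $p$ columns, each by at most $\sqrt p$. Columns $i_1,\ldots,i_a$ of $\tilde M$ form a triangular matrix with diagonal entries $|\xi_k|$. The Cauchy--Binet formula gives the determinant bound.
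\end{proof}

\begin{theorem}[Products of block functions]\label{thm:fourier}
Assume~\eqref{eq:par}, and let $f_1,\ldots,f_t$ be block functions of size one. Let $\|\Phi_0\|_2=1$ and $\spec\Phi_0\subset\{\|M\|_F\le1\}$. If $\sigma_p(M_0)\ge K^{L+1}$, then
\begin{equation}
\Big|\int|\Phi_0|^2\prod_{\tau=1}^tf_\tau\;e^{-{\rm i}\langle M_0,U\rangle}dU\Big|\le8^{\ell+1}d^{-7p^2},\label{eq:disc}
\end{equation}
where $\ell=p+t(L+1)$.
\end{theorem}
\begin{proof}
\emph{Step 1: expansion.} Convolution with a Fej\'er kernel preserves block functions of size one. As the kernel concentrates, the integral in~\eqref{eq:disc} converges to its original value. We may therefore assume that each $f_\tau$ has compact spectrum.

Set $\V_0=\{0\}$. For $\tau=1,\ldots,t$, split $f_\tau$ by Algorithm~\ref{alg}, started from $\V_{\tau-1}$. A branch gives a multiplier $\hat\nu_\tau$, a piece $g_\tau=\nu_\tau*f_\tau$, a subspace $\V_\tau$ and a class. Let $\Pi_\tau$ project onto $\V_\tau^\perp$. The integral becomes a finite sum of terms
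\[
{\cal I}=\int|\Phi_0|^2\prod_\tau g_\tau\;e^{-{\rm i}\langle M_0,U\rangle}dU .
\]
A term involves at most $p$ pivots and at most $t(L+1)$ clear terms. So the $g_\tau$ are block functions whose sizes have product at most $4^\ell$. In Steps 2--4 we fix a term with ${\cal I}\ne0$.

\emph{Step 2: there are many early pivots.} Suppose that a unit vector $e$ is orthogonal to $\V_t$. By Lemma~\ref{lem:piece}, $|e^TM|\le1+td^3K^L$ on the spectrum of $\Phi_0\prod g_\tau$. On the spectrum of $\Phi_0e^{{\rm i}\langle M_0,U\rangle}$, we have $|e^TM|\ge K^{L+1}-1$. These spectra are disjoint, which contradicts ${\cal I}\ne0$.

Hence $\V_t=\R^p$, and there are exactly $p$ pivots. Summing the stopping condition over $\tau$ shows that at least $p/(2\gamma)$ of them are early.

\emph{Step 3: the gain from one class.} Fix $j\in\{1,\ldots,L\}$ and put $\rho=td^3r_j$. Multiply $\Phi_0$ by the pieces of class $j$ only, in increasing order of $\tau$. Let $\Phi$ be the product obtained just before such a piece $g_\tau$. The subspaces are nested, so Lemma~\ref{lem:piece} gives
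\[
\spec\Phi\subset\{\|\Pi_{\tau-1}M\|_F\le\rho\}.
\]
Suppose that $g_\tau$ has early pivots $\xi_1,\ldots,\xi_a$ with $a\ge1$. Write $M\in\spec(g_\tau\Phi)$ as $M'+M''$, where $M'\in\spec g_\tau$ and $M''\in\spec\Phi$. Take $E$ and $\tilde M$ from Lemma~\ref{lem:piece}, applied to $M'$. The rows of $E$ are orthonormal and orthogonal to $\V_{\tau-1}$, so $\|EM-\tilde M\|_F\le p+\rho$. Therefore $\|\Pi_{\tau-1}MP_G\|_F\le\rho$ implies $\|\tilde MP_G\|_F\le3\rho$. Since $12\rho d\le K^{1/2}r_j$, Lemma~\ref{lem:gauss} yields
\[
\Prob\big[\|\Pi_{\tau-1}MP_G\|_F\le\rho\big]\le\prod_{k=1}^a\Big(\frac{K^{1/2}r_j}{|\xi_k|}\Big)^{d-b}.
\]
As $r_{j-1}\le K^{L+1}$ and $r_{j-1}\le|\xi_k|$,
\[
K^{1/2}r_j=K^{-1/2}r_{j-1}\le r_{j-1}^{1-\frac1{2L+2}}\le|\xi_k|^{1-\frac1{2L+2}}.
\]
Let $\mu_\tau$ be the size of $g_\tau$. Lemma~\ref{lem:avg} and $d-b\ge d/2$ now give
\[
\|g_\tau\Phi\|_2\le\mu_\tau\|\Phi\|_2\prod_{k=1}^a|\xi_k|^{-\frac d{8(L+1)}}.
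\]
This inequality is trivial when $a=0$. Iterate it over the pieces of class $j$, bound the other pieces by their sizes, and apply Cauchy--Schwarz. The result is
\begin{equation}
|{\cal I}|\le4^\ell\prod_{\text{early, class }j}|\xi|^{-\frac d{8(L+1)}}.\label{eq:class}
\end{equation}

\emph{Step 4: charging all pivots.} Let $D$ be the product of $|\xi|$ over all early pivots. The geometric mean of~\eqref{eq:class} over $j$ gives $|{\cal I}|\le4^\ell D^{-d/(8L(L+1))}$. By Step 2 and Lemma~\ref{lem:piece}, $D\ge K^{p/\gamma}$. The product over late pivots is at most $K^{(L+2)p}\le D^{\gamma(L+2)}$. The product over all pivots is thus at most $D^{\gamma(L+3)}$, and~\eqref{eq:par} gives
\[
|{\cal I}|\le4^\ell\prod_{\text{all $p$ pivots}}|\xi|^{-2p}.
\]

\emph{Step 5: summation.} A term is determined by its pattern of clear terms and pivots, and by the labels $(i,\xi)$ of its pivots. There are fewer than $2^{\ell+1}$ patterns. At most $(3k)^p$ lattice points have $|\xi|_\infty=k$. Whatever the earlier labels are, the sum over one label is therefore
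\[
\sum_{i,\xi}|\xi|^{-2p}\le d\,3^p\sum_{k\ge K}k^{-p}\le2d\,3^pK^{1-p}\le K^{-p/2},
\]
where we used $p\ge4$. Hence $\sum|{\cal I}|\le2^{\ell+1}4^\ell K^{-p^2/2}$, which implies~\eqref{eq:disc}.
\end{proof}

We will use the theorem with
\begin{equation}
\Phi_0(U)=\prod_{i,j}\sqrt{\frac d\pi}\,\frac{\sin(U_{ij}/d)}{U_{ij}}.\label{eq:prior}
\end{equation}
Suppose that $U$ has at most $d^2$ entries. Then $\spec\Phi_0$ lies in the unit ball, and $|\Phi_0|^2$ is a probability density. Under this density, $\Prob[|U_{ij}|>d^4]\le d^{-3}$. Consequently,
\begin{equation}
\Prob[\|U\|_F\le d^5]\ge1-1/d.\label{eq:tail}
\end{equation}

\section{Memory--sample tradeoff for stabilization}
Theorem~\ref{thm:fourier} makes full-rank linear functionals of $U$ hard to estimate. We next construct plants for which every stabilizing gain reveals such a functional.

Let $4\le p\le n/3$ and $0<\eta\le n^{-2}$. Put $\alpha=1+1/p$ and $\beta=\alpha+\eta$. Let $C$ be the cyclic shift $Ce_i=e_{i+1}$ on $\R^p$, with indices modulo $p$. On $\R^{n-2p}$, let $Ne_i=e_{i+1}$ for $i<p$ and $Ne_i=0$ for $i\ge p$. For $Z\in\R^{p\times(n-2p)}$, define
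\begin{equation}
A_Z=\begin{bmatrix}N&0&0\\Z&\alpha C&0\\0&0&\beta C\end{bmatrix},\qquad B=\begin{bmatrix}e_1\\e_1\\e_1\end{bmatrix}.\label{eq:plant}
\end{equation}
The \emph{hard family} consists of these plants with $\|Z\|\le p^{-2}$. They satisfy $\|A_Z\|\le2$ and $\|B\|\le2$.

\begin{lemma}[Polynomial cost]\label{lem:cost}
For a plant in the hard family, let
\[
Y=\sum_{k=0}^{p-1}(\alpha C)^{-k-1}ZN^k,
\]
and let $W$ be the circulant matrix with first column $e_1+Ye_1$. Let $[F_1^0\ F_2^0\ F_3^0]$ be the optimal gain for $Z=0$. Then
\begin{equation}
F_Z=\big[\,F_1^0+F_2^0W^{-1}Y\quad F_2^0W^{-1}\quad F_3^0\,\big]\label{eq:gain}
\end{equation}
satisfies $J(F_Z)=O(n^3\eta^{-2})$, with an absolute constant.
\end{lemma}
\begin{proof}
First let $Z=0$, with initial state $x=(x_1,x_2,x_3)$. Put $c_k=u(2p-1-k)$. The last two blocks of the state vanish at time $2p$ if, for $0\le k<p$,
\begin{align*}
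c_k+\alpha^pc_{k+p}&=-\alpha^{2p-k}(x_2)_{k+1},\\
c_k+\beta^pc_{k+p}&=-\beta^{2p-k}(x_3)_{k+1}.
\end{align*}
Since $\beta^p-\alpha^p\ge\eta$ and $\beta^{2p}\le e^4$, the solution has Euclidean norm $O(|x|/\eta)$. After $p$ further steps with zero input, the first block vanishes too. All intermediate states are $O(\sqrt p\,|x|/\eta)$. The optimal cost for $Z=0$ is therefore $O(n^3\eta^{-2})$.

In general, $\alpha CY-YN=Z$, $\|Y\|\le1/p$ and $\|W-I\|\le\sqrt p\,\|Y\|\le1/2$. Moreover, $W$ commutes with $C$. The change of variables
\[
x\mapsto(x_1,\ W^{-1}(x_2+Yx_1),\ x_3)
\]
thus turns $(A_Z,B)$ into $(A_0,B)$, and $F_Z$ into the optimal gain. This map and its inverse have norm at most $3$, so the cost changes by a bounded factor.
\end{proof}

The unstable modes of~\eqref{eq:plant} come in close pairs. A stabilizing gain must balance the two members of each pair accurately, and this determines a weighted trace of $Z$.

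\begin{lemma}[Decoding]\label{lem:decode}
Let $h(Z)=\sum_{j=1}^p\alpha^{-j}Z_{jj}$. There is a real Borel function $\hat h$ of the gain alone with the following property. If $F$ stabilizes a plant of the hard family, then
\[
|\hat h(F)-h(Z)|\le4n^2\eta .
\]
\end{lemma}
\begin{proof}
For $\zeta^p=1$, let $l_\zeta=[1\ \zeta\ \cdots\ \zeta^{p-1}]$ and $w_\zeta=l_\zeta^*/p$. Then $C=\sum_\zeta\zeta w_\zeta l_\zeta$ is the spectral decomposition of $C$. Put $v(z)=(zI-N)^{-1}e_1=\sum_{j=1}^pz^{-j}e_j$.

Write $F=[F_1\ F_2\ F_3]$. Let $\chi$ be the closed-loop characteristic polynomial, and let $\chi_0(z)=z^{n-2p}(z^p-\alpha^p)(z^p-\beta^p)$. Taking residues in the identity $F(zI-A_Z)^{-1}B=1-\chi/\chi_0$ gives
\begin{align*}
F_2w_\zeta\,(1+z_\zeta)&=-\chi(\alpha\zeta)/\chi_0'(\alpha\zeta),\\
F_3w_\zeta&=-\chi(\beta\zeta)/\chi_0'(\beta\zeta),
\end{align*}
where $z_\zeta=l_\zeta Zv(\alpha\zeta)$ satisfies $|z_\zeta|\le p\|Z\|\le1$. Since $\chi$ is Schur, $F_2w_\zeta\ne0$. Division yields
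\[
q_\zeta(F):=-\frac{F_3w_\zeta}{F_2w_\zeta}=(1+z_\zeta)\Big(\frac\alpha\beta\Big)^{n-p-1}\frac{\chi(\beta\zeta)}{\chi(\alpha\zeta)}.
\]
All roots of $\chi$ lie in the unit disc, so $|\chi'/\chi|\le np$ on the segment from $\alpha\zeta$ to $\beta\zeta$. Hence $q_\zeta=(1+z_\zeta)e^\theta$ with $|\theta|\le n(p+1)\eta\le n^2\eta\le1$. It follows that $|q_\zeta-1-z_\zeta|\le4n^2\eta$. Finally,
\[
\frac1p\sum_\zeta\zeta(1+z_\zeta)=\frac1p\sum_{i,j=1}^p\alpha^{-j}Z_{ij}\sum_\zeta\zeta^{i-j}=h(Z).
\]
Take $\hat h(F)={\rm Re}\,p^{-1}\sum_\zeta\zeta q_\zeta(F)$, and $\hat h(F)=0$ where this expression is undefined.
\end{proof}

\begin{theorem}[Stabilization]\label{thm:stab}
For every $\delta\in(0,1/2]$ there are $c>0$, $\kappa=O(1/\delta)$ and $n_0$ with the following property. Let $n\ge n_0$ and $n\le T\le n^2$. Under Assumption~\ref{ass}, every $s$-bit learner that solves Problem~\ref{prob} from $T$ samples satisfies
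\begin{equation}
s\ \ge\ c\,n^2\log n\,\Big(\frac nT\Big)^{1+\delta}.\label{eq:main}
\end{equation}
The bound already holds for learners that succeed only on one hard family in ${\cal P}(n,\kappa)$, whose parameters $p,\eta$ depend on $n,T,\delta$.
\end{theorem}
\begin{proof}
Let $L=1+\lceil2/\delta\rceil$, $d=\lfloor n/2\rfloor$ and $t=\lceil T/b\rceil$. For large $n$, we have $t\le6T/n\le6n\le d^2$. Let $p$ be the largest integer allowed by~\eqref{eq:par}. Since $\gamma^2\le(2t)^\delta$,
\begin{equation}
p^2\ge c_1n^2t^{-\delta}\label{eq:p}
\end{equation}
for some $c_1=c_1(\delta)>0$. In particular, $p^2=\Omega(n^{3/2})$. Put $\omega=3K^{L+1}$ and $\eta=1/(40\,\omega d^8n^2)$. By Lemma~\ref{lem:cost}, the hard family lies in ${\cal P}(n,\kappa)$ for $\kappa=28L+52$ and large $n$.

Draw $U\in\R^{p\times d}$ from the density $|\Phi_0|^2$ given by~\eqref{eq:prior}. Run the learner on~\eqref{eq:plant} with $Z=d^{-8}[U\ \ 0]$. If $\|U\|_F\le d^5$, this plant belongs to the hard family. Define the $p\times d$ matrix
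\[
M_0=\omega\,[\,{\rm diag}(\alpha^{-1},\ldots,\alpha^{-p})\ \ 0\,].
\]
Then $\sigma_p(M_0)\ge K^{L+1}$ and $\langle M_0,U\rangle=\omega d^8h(Z)$. For the output $F$, let $y=\omega d^8\hat h(F)$. By~\eqref{eq:tail} and Lemma~\ref{lem:decode}, $|y-\langle M_0,U\rangle|\le1/10$ with probability at least $0.66$. Therefore
\begin{equation}
{\rm Re}\,\E\,e^{{\rm i}(y-\langle M_0,U\rangle)}\ge0.66\cos(0.1)-0.34>0.3.\label{eq:corr}
\end{equation}
Fix a seed for which~\eqref{eq:corr} holds.

Divide the stream into $t$ blocks of $b$ samples, padding the last block with samples that the learner ignores. A sample depends on $U$ only through $Ug$, where $g$ consists of the first $d$ coordinates of $x$. Average over the other coordinates of $(x,u)$. This shows that the probability of passing from memory state $w$ to $w'$ during block $\tau$ is a block function $f_{\tau,w,w'}(U)$ of size one.

Given $U$, the blocks are independent. A history $(w_1,\ldots,w_t)$ of states at the ends of the blocks thus has probability $\prod_\tau f_{\tau,w_{\tau-1},w_\tau}(U)$. There are at most $2^{st}$ histories, and each one determines $y$. Theorem~\ref{thm:fourier} and~\eqref{eq:corr} give
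\begin{equation}
1/4\le2^{st}\,8^{\ell+1}d^{-7p^2}.\label{eq:count}
\end{equation}
Since $\ell=O(n)=o(p^2)$, this implies $st\ge p^2\log n$ for large $n$. Combining it with~\eqref{eq:p} and $t\le6T/n$ proves~\eqref{eq:main}.
\end{proof}

Fix $\delta$ and the corresponding $\kappa$. By Proposition~\ref{prop:full} and Theorem~\ref{thm:stab}, the least memory for Problem~\ref{prob} with $n+1\le T=O(n)$ is $\Theta(n^2\log n)$ bits. At the other extreme, a learner with $n\log^{O(1)}n$ bits needs at least $n^{2-\delta}$ samples.

The next result shows that such a small memory does suffice on the hard family when enough samples are available. The lower bound is therefore not caused by the length of the output.

\begin{proposition}[Near tightness]\label{prop:kacz}
Fix $\kappa$, and suppose $\eta\ge n^{-\kappa}$. There is $c'$ such that the following holds under Assumption~\ref{ass}. For every $s\ge c'n\log n$, an $s$-bit learner stabilizes each plant of the hard family with probability $1-o(1)$, using
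\[
T=O\big(n\log n+n^3\log^2n/s\big)
\]
samples.
\end{proposition}
\begin{proof}
Each sample reveals the pair $(x_1,Zx_1)$. For a row $z$ of $Z$, start from $\hat z=0$ and apply the Kaczmarz update~\cite{strohmer}
\[
\hat z\leftarrow\hat z+(zx_1-\hat zx_1)\,x_1^T/|x_1|^2 .
\]
It multiplies the mean-square error by $1-1/(n-2p)$. It is also nonexpansive, so rounding errors accumulate at most additively. For any constant $\kappa'$, we obtain $|\hat z-z|\le n^{-\kappa'}$ with probability $1-n^{-2}$, from $O(n\log n)$ samples and $O(n\log n)$ bits. With $s$ bits, $\min\{p,\Omega(s/(n\log n))\}$ rows can be learned simultaneously.

Sweep through the rows twice. In the first sweep, accumulate $Ye_1$, which is linear in $Z$ and determines $F_2^0W^{-1}$. In the second sweep, hold this row vector fixed and accumulate its product with $Y$, which is again linear in $Z$. The accumulators take $O(n\log n)$ bits. All the maps involved have polynomially bounded Lipschitz constants. For large $\kappa'$, we thus obtain~\eqref{eq:gain} to any prescribed inverse-polynomial accuracy. Lemmas~\ref{lem:cost} and~\ref{lem:robust} complete the proof.
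\end{proof}

\section{Performance evaluation along trajectories}\label{sec:eval}
Exploring starts may be unavailable. For this case, \cite{lee} proposes injecting Gaussian inputs from a fixed initial state, with or without restarts. Under these schemes, the tradeoff appears even in evaluating the zero gain on a stable plant.

\begin{theorem}[Performance evaluation]\label{thm:eval}
For every $\delta\in(0,1/2]$ there are $c>0$, $\kappa$ and $n_0$ with the following property. Let $n\ge n_0$, $m=2\lceil n/4\rceil$ and $n\le T\le n^2/100$. Let the samples be consecutive transitions of~\eqref{eq:sys}, with $x(0)=0$ and independent inputs $u(k)\sim{\cal N}(0,I)$. The state may be reset to zero at prescribed times. Suppose that an $s$-bit learner estimates $J(0)$ within $n^{-\kappa}$, with probability at least $2/3$, for every controllable plant with $A^2=0$ and $\|A\|,\|B\|\le2$. Then~\eqref{eq:main} holds.
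\end{theorem}
\begin{proof}
Let $d=m/2$, and define $L,t,p$ as in the proof of Theorem~\ref{thm:stab}. For large $n$, we have $t\le10T/n$ and $2t\le d$, and~\eqref{eq:p} holds. Put $\omega=n^3K^{L+1}$ and $\varepsilon=1/(10\,\omega d^{10})$. Draw $U\in\R^{p\times2d}$ from $|\Phi_0|^2$, and consider the plant
\[
x_1^+=u,\qquad x_2^+=\Big([I_{n-m}\ \ 0]+\varepsilon\begin{bmatrix}U\\0\end{bmatrix}\Big)x_1 .
\]
It satisfies the hypotheses when $\|U\|_F\le d^5$. With $E=[I_p\ \ 0]\in\R^{p\times2d}$,
\[
J(0)=2n-m+2\varepsilon\langle E,U\rangle+\varepsilon^2\|U\|_F^2 .
\]
Let $M_0=\omega E$ and $y=\omega(\hat J-2n+m)/(2\varepsilon)$, where $\hat J$ is the output. Choose $\kappa$ so that $n^{-\kappa}\le\varepsilon/(10\,\omega)$. Then $|y-\langle M_0,U\rangle|\le1/10$ with probability at least $0.66$, so~\eqref{eq:corr} holds.

It remains to make the blocks independent. Sample $k$ depends only on $u(k-2),u(k-1),u(k)$ and their images under $U$. Collect the last two inputs of each block, and add independent Gaussian vectors to form a $2d\times d$ Gaussian matrix $G_0$. Let $[O'\ \ O'']$ be an orthogonal matrix with ${\rm range}\,O''={\rm range}\,G_0$.

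The range of $O'$ is uniformly distributed, so it can be realized as the range of a $2d\times d$ Gaussian matrix $\Gamma$. Then $\sigma_p(EO')\ge\sigma_p(E\Gamma)/\|\Gamma\|$. By Lemma~\ref{lem:gauss}, this is at least $n^{-3}$ with probability $1-o(1)$. We can thus fix $G_0$ and the seed so that $\sigma_p(M_0O')\ge K^{L+1}$ and the left side of~\eqref{eq:corr} is at least $1/4$.

Write $U'=UO'$ and $U''=UO''$. Given $U$ and $G_0$, the blocks are independent. The images of the fixed inputs depend only on $U''$. For every other input, $O'^Tu$ is standard Gaussian and independent of $O''^Tu$. For fixed $U''$, the transition probabilities are therefore block functions of $U'\in\R^{p\times d}$ of size one.

For almost every $U''$, the slice $\Phi_0(\cdot,U'')$ has spectrum in the unit ball. Apply Theorem~\ref{thm:fourier} to each normalized slice at the frequency $M_0O'$. Integrate over $U''$, using that the squared norms of the slices integrate to one, and sum over the histories. This gives~\eqref{eq:count}, and~\eqref{eq:main} follows as before.
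\end{proof}

For the plants in this proof, the first $m+1$ transitions of one trajectory determine $U$ almost surely. As in Proposition~\ref{prop:full}, $O(n^2\log n)$ bits suffice to use them.

\section{Conclusion}
For exact data from Gaussian exploring starts, the data matrices are an optimal summary, up to a constant factor in size, for stabilizing polynomially conditioned single-input plants from linearly many samples. With less memory, the product of memory and sample size must be nearly cubic in the state dimension, in the range $n\le T\le n^2$. A similar bound holds for accurate performance evaluation along multi-input trajectories.

We have not determined the exact tradeoff over the whole class ${\cal P}(n,\kappa)$, which may contain harder plants than~\eqref{eq:plant}. The case of learners that choose their own experiments also remains open.

\end{document}
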